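# A Short Proof of the Regularity Modulus Formulae in Convex Semi-Infinite Optimization Under the Extended Nürnberger Condition

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider convex semi-infinite programs in $\mathbb R^n$ with a compact index set and continuous data, perturbed linearly in the objective and continuously in the right-hand side. Under the extended Nürnberger condition (ENC), Cánovas, Hantoute, López and Parra (J. Optim. Theory Appl. 139:485–500, 2008) expressed the regularity modulus of the inverse of the optimal set mapping through slopes and regular subgradients of certain distance functions. We give an elementary proof of their theorem under the same hypotheses. Radon's theorem places a fixed neighborhood of the nominal solution inside a simplex attached to each nearby minimal KKT set of indices. The resulting growth inequality shows that, locally, optimality depends only on the slacks of the constraints, and the formulae then follow from the definition of the modulus. No earlier stability theorem or general regularity criterion is used.

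**Keywords** Convex semi-infinite programming · KKT conditions · Modulus of metric regularity · Radon's theorem

## 1 Introduction

The subject of this paper is the main result of Cánovas, Hantoute, López and Parra [1, Theorem 5.1], which measures the sensitivity of the solutions of

$$\mathrm P(c,b)\qquad \operatorname{Inf}\ f(x)+\langle c,x\rangle\quad\text{s.t.}\quad g_t(x)\le b_t,\ t\in T. \tag{1}$$

Here $T$ is a nonempty compact metric space, the functions $f,g_t:\mathbb R^n\to\mathbb R$ are convex, and $(t,x)\mapsto g_t(x)$ is continuous. The space $\mathbb R^n$ carries an arbitrary norm $\|\cdot\|$, with dual norm $\|\cdot\|_*$ and dual distance $d_*$. The parameter $(c,b)$ ranges over $\mathbb R^n\times C(T,\mathbb R)$, normed by $\max\{\|c\|,\|b\|_\infty\}$.

Let $\mathcal F^*(c,b)$ be the optimal set of (1), and let $\mathcal G^*:=(\mathcal F^*)^{-1}$. For $\bar x\in\mathcal F^*(\bar c,\bar b)$, the *regularity modulus* $\operatorname{reg}\mathcal G^*(\bar x\mid(\bar c,\bar b))$ is the infimum of those $\kappa>0$ for which

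$$d(x,\mathcal F^*(c,b))\le\kappa\, d((c,b),\mathcal G^*(x)) \tag{2}$$

holds for all $(x,c,b)$ near $(\bar x,\bar c,\bar b)$. Under the extended Nürnberger condition, [1] gives two formulae for this modulus in which $\bar c$ stays fixed. They are restated in Theorem 5.1 below. The results of [1] are the basis of the estimates in [2], and a recent treatment of quadratic programs without this condition can be found in [3].

The only proof of the formulae known to us is that of [1]. It imports the Lipschitz stability theorem of [4], closedness and semicontinuity arguments from [5], and Ioffe's regularity criterion [6, 7]. It joins them by limiting arguments on subgradients and multipliers, an exchange procedure for subgradients, and a construction with Urysohn's lemma. We replace this chain by one growth inequality (Proposition 3.1) and its direct consequences. Beyond elementary analysis, the proof uses only the KKT theorem and the theorems of Carathéodory and Radon.

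Several ingredients have antecedents. Lemma 3.2(ii) adapts Radon's proof of Helly's theorem [8], and its geometry is that of the hollow enclosed by $n+1$ convex sets, studied by Lehel and Tóth [9]. Helly-type reasoning has long been used in semi-infinite programming [10]. The passage from linear growth to Lipschitz continuity is classical in Chebyshev approximation [11, Chap. 3]. The idea of adjusting $b$ so that a KKT set stays active comes from [1, Theorem 4.3]. The last proof in Sect. 5 specializes standard slope arguments (see [6]). Our contribution is to obtain from the simplex the uniform inequality (8) and the translation identity (11), which make the rest short.

Section 2 fixes the notation and recalls the classical tools. Section 3 proves the growth inequality, and Sect. 4 deduces from it the stability of solutions and of indices. Section 5 establishes the formulae.

## 2 Preliminaries

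This section contains the definitions and the results that we quote.

### 2.1 Notation and Classical Results

We write co, cone, int and bd for convex hull, conical convex hull, interior and boundary, with $\operatorname{cone}(\emptyset)=\{0\}$. Put $\varphi_c:=f+\langle c,\cdot\rangle$, and let $g(x)\in C(T,\mathbb R)$ be the function $t\mapsto g_t(x)$. The mapping $g:\mathbb R^n\to C(T,\mathbb R)$ is continuous, because $(t,x)\mapsto g_t(x)$ is uniformly continuous on compact sets.

The feasible set of (1) is $\mathcal F(b)$, and $T_b(x):=\{t\in T: g_t(x)=b_t\}$ is the set of active indices at $x\in\mathcal F(b)$. A *Slater point* for $b$ is a point $x^0$ with $g_t(x^0)<b_t$ for all $t\in T$. Adapting the terminology of [1], we call $D\subset T$ a *quasi-KKT set at $(x,c)$* if

$$(\partial f(x)+c)\cap\operatorname{cone}\Big(\bigcup_{t\in D}(-\partial g_t(x))\Big)\ne\emptyset. \tag{3}$$

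The first lemma is the textbook KKT theorem, with the bound on the cardinality $|D|$ supplied by Carathéodory's theorem.

**Lemma 2.1** [12, Chap. 7] *If $b$ has a Slater point and $x\in\mathcal F^*(c,b)$, then some $D\subset T_b(x)$ with $|D|\le n$ is a quasi-KKT set at $(x,c)$.*

We also apply this lemma to programs with finitely many constraints, or with none.

**Lemma 2.2** (Radon [8]) *Any $n+2$ points of $\mathbb R^n$, not necessarily distinct, can be split into two groups whose convex hulls meet.*

### 2.2 Extended Nürnberger Condition

The next condition was introduced in [4] and received its name in [1].

**Definition 2.1** ENC holds at $(\bar x,(\bar c,\bar b))\in\operatorname{gph}(\mathcal G^*)$ if $\bar b$ has a Slater point and no $D\subset T_{\bar b}(\bar x)$ with $|D|<n$ is a quasi-KKT set at $(\bar x,\bar c)$.

Replacing $f$ by $f(\bar x+\cdot)+\langle\bar c,\cdot\rangle-f(\bar x)$ and $g_t$ by $g_t(\bar x+\cdot)-\bar b_t$ preserves ENC and only translates the graph of $\mathcal G^*$. So there is no loss of generality in the following assumption, which is in force throughout Sects. 3–5 (Lemma 3.2 does not need it):

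$$\text{ENC holds at }(\bar x,(\bar c,\bar b))=(0,(0,0))\in\operatorname{gph}(\mathcal G^*),\quad\text{and}\quad f(0)=0. \tag{4}$$

### 2.3 Slopes and Distance Functions

Let $\psi:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be finite at $z$. Its *strong slope* at $z$ is

$$|\nabla\psi|(z):=\limsup_{w\to z,\ w\neq z}\frac{\max\{\psi(z)-\psi(w),0\}}{\|z-w\|}.$$

The set $\widehat\partial\psi(z)$ of *regular subgradients* consists of the vectors $v$ such that $\psi(w)\ge\psi(z)+\langle v,w-z\rangle+o(\|w-z\|)$. These notions will be applied to

$$f_b(z):=d(b,\widetilde{\mathcal G}(z)),\qquad\text{where }\ \widetilde{\mathcal G}(z):=\{b'\in C(T,\mathbb R): z\in\mathcal F^*(\bar c,b')\}. \tag{5}$$

The distance to the empty set is $+\infty$, and we set $1/0=+\infty$ and $1/{+\infty}=0$.

## 3 A Uniform Growth Inequality

We begin by restating ENC without subgradients: any $n$ of the functions $f$ and $g_t$, $t\in T$, are negative at a common point, with a uniform margin.

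**Lemma 3.1** *Under (4), there are $\varepsilon>0$ and a finite set $Y\subset\mathbb R^n$ such that:*

(i) *some $x^0\in Y$ satisfies $g_t(x^0)\le-3\varepsilon$ for all $t\in T$;*

(ii) *for each $D\subset T$ with $|D|<n$, some $y\in Y$ satisfies $f(y)\le-3\varepsilon$ and $g_t(y)\le-3\varepsilon$ for all $t\in D$.*

*Proof* Let $x^0$ be a Slater point for $\bar b=0$, and let $(t_1,\dots,t_{n-1})\in T^{n-1}$ (the empty tuple if $n=1$). By Lemma 2.1 and ENC, the feasible point $0$ does not minimize $f$ subject to $g_{t_i}\le0$, $i<n$. Hence some $y$ satisfies $f(y)<0$ and $g_{t_i}(y)\le0$ for $i<n$. Moving $y$ slightly towards $x^0$ makes all these inequalities strict. The same $y$ then serves for all nearby tuples, with a common negative upper bound. Cover the compact space $T^{n-1}$ by finitely many such neighborhoods, let $Y$ consist of the corresponding points and $x^0$, and take $\varepsilon$ small enough. □

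Fix $\varepsilon$, $Y$ and $x^0$ as in the lemma, and fix $\alpha>0$ with $\alpha\operatorname{diam}Y\le\varepsilon$. By continuity, there is a closed ball $B\subset\mathbb R^n$, with center $0$ and radius $r\in(0,\varepsilon]$, such that

$$|\varphi_c(z)|\le\varepsilon,\quad|\langle c,y\rangle|\le\varepsilon,\quad\|g(z)-g(x)\|_\infty\le\varepsilon\qquad(x,z,c\in B,\ y\in Y). \tag{6}$$

The geometric part of the argument is isolated in the next lemma.

**Lemma 3.2** *Let $h_0,\dots,h_n:\mathbb R^n\to\mathbb R$ be convex, let $\varepsilon>0$, and let $z,y_0,\dots,y_n\in\mathbb R^n$ satisfy*

$$h_i(y_j)\le h_i(z)-\varepsilon\quad\text{whenever } i\ne j. \tag{7}$$

*Put $\Delta:=\operatorname{co}\{y_0,\dots,y_n\}$. Then:*

(i) *$z\notin\operatorname{bd}\Delta$;*

(ii) *if $z\notin\Delta$, some point $p$ satisfies $h_i(p)<h_i(z)$ for all $i$;*

(iii) *if $z\in\Delta$, then $\max_i\,(h_i(w)-h_i(z))\ge\varepsilon\|w-z\|/\operatorname{diam}\Delta$ for all $w\in\mathbb R^n$.*

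*Proof* Let $\Delta_i:=\operatorname{co}\{y_j:j\ne i\}$. By convexity, $h_i\le h_i(z)-\varepsilon$ on $\Delta_i$.

(i) The point $z$ lies in no $\Delta_i$, and these sets cover $\operatorname{bd}\Delta$. Indeed, they are the facets of $\Delta$ if the $y_j$ are affinely independent, and otherwise they cover $\Delta$ by Carathéodory's theorem.

(ii) Lemma 2.2 gives $J\subset\{0,\dots,n\}$ and a point

$$p\in\operatorname{co}(\{z\}\cup\{y_j:j\in J\})\cap\operatorname{co}\{y_j:j\notin J\}.$$

Since $p\in\Delta$, we have $p\ne z$. If $i\in J$, then $p\in\Delta_i$. If $i\notin J$, then $p=(1-\theta)z+\theta q$ with $q\in\Delta_i$ and $0<\theta\le1$. In both cases $h_i(p)<h_i(z)$.

(iii) By (i), $z\in\operatorname{int}\Delta$. Given $w\ne z$, prolong the segment from $w$ to $z$ beyond $z$ until it meets $\operatorname{bd}\Delta$, at a point $q\in\Delta_i$ say. Convexity along this line gives

$$\frac{h_i(w)-h_i(z)}{\|w-z\|}\ge\frac{h_i(z)-h_i(q)}{\|z-q\|}\ge\frac{\varepsilon}{\operatorname{diam}\Delta}.\qquad\square$$

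We can now show that the KKT relation at one pair $(x,c)\in B\times B$ forces linear growth at every pair $(z,c')\in B\times B$.

**Proposition 3.1** *Assume (4). Let $x,c\in B$, and let $D$ be a quasi-KKT set at $(x,c)$ with $|D|\le n$ and $g_t(x)\ge-\varepsilon$ for $t\in D$. Then $|D|=n$ and, for all $z,c'\in B$ and $w\in\mathbb R^n$,*

$$\max\Big\{\varphi_{c'}(w)-\varphi_{c'}(z),\ \max_{t\in D}\,(g_t(w)-g_t(z))\Big\}\ge\alpha\|w-z\|. \tag{8}$$

*Proof* First, no point $p$ satisfies

$$\varphi_c(p)<\varphi_c(x)\quad\text{and}\quad g_t(p)<g_t(x)\ \text{ for all }t\in D. \tag{9}$$

Otherwise, by the subgradient inequality, a vector $u$ in the intersection (3) would satisfy both $\langle u,p-x\rangle<0$ and $\langle u,p-x\rangle\ge0$.

Let $z,c'\in B$ and $t\in D$. By (6), $\varphi_{c'}(z)\ge-\varepsilon$ and $g_t(z)\ge-2\varepsilon$, and for $y\in Y$ we get

$$\begin{aligned} f(y)\le-3\varepsilon\ &\Longrightarrow\ \varphi_{c'}(y)\le\varphi_{c'}(z)-\varepsilon,\\ g_t(y)\le-3\varepsilon\ &\Longrightarrow\ g_t(y)\le g_t(z)-\varepsilon. \end{aligned}\tag{10}$$

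If $|D|<n$, Lemma 3.1(ii) would therefore provide a solution of (9). So $D=\{t_1,\dots,t_n\}$.

Put $y_0:=x^0$. For $j\ge1$, let $y_j\in Y$ be given by Lemma 3.1(ii) for $D\setminus\{t_j\}$. By (10), the functions $h_0:=\varphi_{c'}$ and $h_i:=g_{t_i}$, $i\ge1$, satisfy (7) for all $z,c'\in B$. The set $\Delta$ depends on neither $z$ nor $c'$.

Since (9) has no solution, Lemma 3.2(ii) with $(z,c')=(x,c)$ shows that $x\in\Delta$. By Lemma 3.2(i), the connected set $B$ misses $\operatorname{bd}\Delta$. Hence $B\subset\Delta$, and Lemma 3.2(iii) gives (8). □

## 4 Stability of Solutions and of KKT Sets of Indices

Suppose that $x\in\mathcal F^*(c,b)$, with $x,c\in B$ and $\|b\|_\infty\le\varepsilon$. Then $x^0$ is a Slater point for $b$, so Lemma 2.1 and Proposition 3.1 provide a set $D\subset T_b(x)$ for which (8) holds. We call it a *growth set* for $(x,c,b)$.

The following identity says that optimality persists when $x$ and $c$ move in $B$ while the slack $b-g(x)$ is kept fixed.

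**Theorem 4.1** *Assume (4). If $x\in\mathcal F^*(c,b)$, with $x,c\in B$ and $\|b\|_\infty\le\varepsilon$, then*

$$\mathcal F^*\big(c',\,b+g(z)-g(x)\big)=\{z\}\quad\text{for all }z,c'\in B. \tag{11}$$

*Proof* Let $D$ be a growth set for $(x,c,b)$, and put $b':=b+g(z)-g(x)$. As $b'-g(z)=b-g(x)$, we have $z\in\mathcal F(b')$ and $D\subset T_{b'}(z)$. Any other $w\in\mathcal F(b')$ thus satisfies $g_t(w)\le g_t(z)$ for $t\in D$, and (8) forces $\varphi_{c'}(w)>\varphi_{c'}(z)$. □

The same inequality gives the strong Lipschitz stability first proved in [4].

**Theorem 4.2** *Under (4), there are an open ball $V\subset C(T,\mathbb R)$, with center $0$ and radius $\tau\in(0,r]$, and a mapping $S:V\to B$ such that, for all $c\in B$ and $b,b'\in V$,*

$$\mathcal F^*(c,b)=\{S(b)\}\quad\text{and}\quad\alpha\|S(b')-S(b)\|\le\|b'-b\|_\infty.$$

*Proof* For $\|b\|_\infty\le\varepsilon$, put $w_b:=\|b\|_\infty\,x^0/(3\varepsilon)$. Convexity gives $g_t(w_b)\le-\|b\|_\infty$ for all $t$, so the closed set

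$$L_b:=\{w\in\mathcal F(b):f(w)\le f(w_b)\}$$

contains $w_b$. Apply (8) with $z=c'=0$ and a growth set for $(0,0,0)$. This gives

$$\alpha\|w\|\le\max\{f(w_b),\|b\|_\infty\}\quad\text{for all } w\in L_b.$$

The right-hand side tends to $0$ with $b$. Hence $L_b$ is a compact subset of $B$ for all $b$ in a small ball $V$. A minimizer $S(b)$ of $f$ on $L_b$ belongs to $\mathcal F^*(0,b)$, and (11) with $z=x=S(b)$ proves the first assertion.

For the second, we may suppose by symmetry that $f(S(b'))\le f(S(b))$. Let $D$ be a growth set for $(S(b),0,b)$. Then $g_t(S(b'))-g_t(S(b))\le b'_t-b_t$ for $t\in D$. Now apply (8) with $z=S(b)$, $w=S(b')$ and $c'=0$. □

The results on indices in [1, Theorems 4.1 and 4.2] also follow quickly. We record them, although Sect. 5 does not use them. Let $\mathcal D(x)$ be the family of $n$-element quasi-KKT sets at $(x,0)$. For $x\in\mathcal F(b)$ and $\delta\ge0$, put

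$$\mathcal T_b^\delta(x):=\{D\in\mathcal D(x):g_t(x)\ge b_t-\delta\text{ for all }t\in D\}.$$

**Corollary 4.1** *Under (4):*

(i) *$\mathcal T_0^\varepsilon(0)\subset\mathcal D(z)$ for all $z\in B$;*

(ii) *for each $\delta>0$, we have $\mathcal T_b^0(x)\subset\mathcal T_0^\delta(0)$ whenever $x\in\mathcal F(b)$ and $(x,b)$ is close enough to $(0,0)$;*

(iii) *if $\{t_1,\dots,t_n\}\in\mathcal T_0^0(0)$, $u_0\in\partial f(0)$ and $u_i\in\partial g_{t_i}(0)$ for $i\ge1$, then $-u_0\in\operatorname{int}\operatorname{cone}\{u_1,\dots,u_n\}$.*

*Proof* Let $D$ be as in Proposition 3.1. By (8), each $z\in B$ minimizes $f$ subject to $g_t\le g_t(z)$, $t\in D$. By (10), $x^0$ is a Slater point of this program, so $D\in\mathcal D(z)$ by Lemma 2.1. Taking $x=0$ gives (i). Taking $z=0$ gives (ii), since $g_t(0)\ge-\|b\|_\infty-\|g(x)-g(0)\|_\infty$ for $t\in T_b(x)$.

In (iii), the linear functions $\langle u_i,\cdot\rangle$ lie below $f,g_{t_1},\dots,g_{t_n}$, respectively. They therefore satisfy (7) at $z=0$, with the points $y_j$ from the proof of Proposition 3.1. As $0\in\Delta$, Lemma 3.2(iii) gives $\max_i\langle u_i,w\rangle\ge\alpha\|w\|$ for all $w$. Thus, if $\|v-u_0\|_*<\alpha$, the inequalities $\langle u_i,w\rangle\le0$, $i\ge1$, imply $\langle v,w\rangle\ge0$. By Farkas' lemma, $-v\in\operatorname{cone}\{u_1,\dots,u_n\}$. □

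## 5 Formulae for the Regularity Modulus of $\mathcal G^*$

The properties of the functions (5) that we need can be read off from Theorems 4.1 and 4.2.

**Lemma 5.1** *Under (4), $f_b(z)\to0$ as $(z,b)\to(0,0)$. Moreover, there is $\rho\in(0,\tau)$ such that, whenever $\|x\|,\|c\|,\|b\|_\infty\le\rho$, the function $f_b$ is finite and continuous on $\{z:\|z\|\le\rho\}$, and*

$$\alpha\|x-S(b)\|\le f_b(x)\le d((c,b),\mathcal G^*(x)). \tag{12}$$

*Proof* Theorem 4.1, applied at the origin, gives $(c,g(z)-g(0))\in\mathcal G^*(z)$ for all $z,c\in B$. Hence

$$\max\{f_b(z),\,d((c,b),\mathcal G^*(z))\}\le\|b\|_\infty+\|g(z)-g(0)\|_\infty,$$

which proves the first assertion. Choose $\rho\in(0,\tau/2)$ so that the right-hand side is less than $\tau/2$ when $\|z\|,\|b\|_\infty\le\rho$.

Let $x,z,c,b$ have norm at most $\rho$. In computing $d((c,b),\mathcal G^*(x))$, only pairs $(c',b')\in\mathcal G^*(x)$ of norm less than $\tau$ matter. The same is true of $f_b(x)$, with $c'=0$. For each such pair, Theorem 4.2 gives $x=S(b')$, and Theorem 4.1 gives $b'+g(z)-g(x)\in\widetilde{\mathcal G}(z)$. Therefore

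$$\alpha\|x-S(b)\|\le\|b'-b\|_\infty,\qquad f_b(z)\le\|b'-b\|_\infty+\|g(z)-g(x)\|_\infty.$$

Taking infima over the pairs with $c'=0$ yields the first inequality in (12), together with

$$f_b(z)\le f_b(x)+\|g(z)-g(x)\|_\infty.$$

Since $x$ and $z$ can be interchanged, $f_b$ is continuous on the ball. Taking $z=x$ and the infimum over all the pairs yields the second inequality in (12). □

We now prove [1, Theorem 5.1], together with the finiteness of the modulus.

**Theorem 5.1** *For the program (1), suppose that ENC holds at $(\bar x,(\bar c,\bar b))\in\operatorname{gph}(\mathcal G^*)$, and let $f_b$ be given by (5). Then*

$$\operatorname{reg}\mathcal G^*(\bar x\mid(\bar c,\bar b))=\limsup_{\substack{(z,b)\to(\bar x,\bar b)\\ f_b(z)>0}}\frac1{d_*(0,\widehat\partial f_b(z))}=\limsup_{\substack{(z,b)\to(\bar x,\bar b)\\ f_b(z)>0}}\frac1{|\nabla f_b|(z)}<+\infty.$$

*Proof* Normalize as in (4), and call the three quantities $\kappa_0,\kappa_1,\kappa_2$, from left to right. By Theorem 4.2 and (12), $\kappa_0\le1/\alpha$. Also $f_0(z)\ge\alpha\|z\|$ near $0$, so the upper limits are not taken over empty sets. We show that $\kappa_1\le\kappa_2\le\kappa_0\le\kappa_1$.

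*Step 1: $\kappa_1\le\kappa_2$.* By the definitions, $|\nabla f_b|(z)\le\|v\|_*$ for every $v\in\widehat\partial f_b(z)$.

*Step 2: $\kappa_2\le\kappa_0$.* Let $\kappa>\kappa_0$, and let $(z,b)$ be near $(0,0)$ with $\gamma:=f_b(z)>0$. For each $s\in(0,1)$, choose $b'\in\widetilde{\mathcal G}(z)$ with $\|b'-b\|_\infty\le(1+s^2)\gamma$, and put $b^s:=(1-s)b'+sb$.

We have $\|b^s\|_\infty\le\|b\|_\infty+2\gamma$, and $\gamma\to0$ as $(z,b)\to(0,0)$ by Lemma 5.1. So, if $(z,b)$ is near enough to $(0,0)$, then for every $s$ we have $b^s\in V$ and (2) holds at $(z,0,b^s)$. The point $z^s:=S(b^s)$ thus satisfies

$$\|z-z^s\|\le\kappa\|b^s-b'\|_\infty\le\kappa s(1+s^2)\gamma,$$

$$f_b(z)-f_b(z^s)\ge\gamma-\|b^s-b\|_\infty\ge\gamma-(1-s)(1+s^2)\gamma\ge s(1-s)\gamma.$$

In particular, $z^s\ne z$ and $z^s\to z$ as $s\downarrow0$. Dividing and letting $s\downarrow0$ gives $|\nabla f_b|(z)\ge1/\kappa$. Hence $\kappa_2\le\kappa$.

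*Step 3: $\kappa_0\le\kappa_1$.* Let $\kappa>\kappa_1$. After decreasing the radius $\rho$ of Lemma 5.1, we have

$$\|z\|,\|b\|_\infty\le\rho,\quad f_b(z)>0,\quad v\in\widehat\partial f_b(z)\quad\Longrightarrow\quad\|v\|_*>1/\kappa. \tag{13}$$

Let $\|c\|,\|b\|_\infty\le\rho$ and $\|x\|+\kappa f_b(x)<\rho$. By Lemma 5.1, this covers all $(x,c,b)$ near the origin. Take any $\eta>0$ with $\|x\|+\kappa f_b(x)+2\eta<\rho$.

Let $\nu$ be the convolution of $\|\cdot-x\|$ with a smooth probability density supported in the ball of radius $\eta$ about $0$. Then $\nu$ is smooth and 1-Lipschitz for $\|\cdot\|$, and for all $w$,

$$\|\nabla\nu(w)\|_*\le1,\qquad\big|\nu(w)-\|w-x\|\big|\le\eta.$$

Let $z$ minimize the continuous function $\kappa f_b+\nu$ on $\{w:\|w\|\le\rho\}$. Comparing with its value at $x$, we get

$$\|z-x\|\le\nu(z)+\eta\le\kappa f_b(x)+\nu(x)+\eta\le\kappa f_b(x)+2\eta. \tag{14}$$

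Thus $\|z\|<\rho$, so $z$ is an unconstrained local minimizer and $-\nabla\nu(z)/\kappa\in\widehat\partial f_b(z)$. By (13), $f_b(z)=0$, and then $z=S(b)$ by (12). Letting $\eta\downarrow0$ in (14) and using (12) once more, we obtain

$$d(x,\mathcal F^*(c,b))=\|x-S(b)\|\le\kappa f_b(x)\le\kappa\,d((c,b),\mathcal G^*(x)).$$

This is (2), so $\kappa_0\le\kappa$. □

**Remark 5.1** Identity (11) does the work of three separate parts of [1]. With $z=x$, it removes the perturbations of $c$ [1, Lemma 3.1]. With $(x,b)=(\bar x,\bar b)$, it gives the lower semicontinuity of $\widetilde{\mathcal G}$ [1, Theorem 4.3]. With $x$ and $z$ both free, it gives the continuity of $f_b$, so the truncation of $\widetilde{\mathcal G}$ in [1, Lemmas 5.1 and 5.2] is not needed. The two theorems imported there from [4] and [6, 7] are replaced by Theorem 4.2 and Steps 1–3, which use neither Ekeland's principle nor a fuzzy sum rule.

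## References

1. Cánovas, M.J., Hantoute, A., López, M.A., Parra, J.: Stability of indices in the KKT conditions and metric regularity in convex semi-infinite optimization. J. Optim. Theory Appl. **139**, 485–500 (2008)
2. Cánovas, M.J., Hantoute, A., López, M.A., Parra, J.: Lipschitz modulus in convex semi-infinite optimization via d.c. functions. ESAIM Control Optim. Calc. Var. **15**, 763–781 (2009)
3. Cánovas, M.J., Fukushima, M., Parra, J.: Lipschitz modulus of the argmin mapping in convex quadratic optimization. arXiv:2511.11455 (2025)
4. Cánovas, M.J., Klatte, D., López, M.A., Parra, J.: Metric regularity in convex semi-infinite optimization under canonical perturbations. SIAM J. Optim. **18**, 717–732 (2007)
5. Cánovas, M.J., Hantoute, A., López, M.A., Parra, J.: Lipschitz behavior of convex semi-infinite optimization problems: a variational approach. J. Glob. Optim. **41**, 1–13 (2008)
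6. Ioffe, A.D.: Metric regularity and subdifferential calculus. Russ. Math. Surv. **55**, 501–558 (2000)
7. Ioffe, A.D.: On robustness of the regularity property of maps. Control Cybern. **32**, 543–554 (2003)
8. Radon, J.: Mengen konvexer Körper, die einen gemeinsamen Punkt enthalten. Math. Ann. **83**, 113–115 (1921)
9. Lehel, J., Tóth, G.: On the hollow enclosed by convex sets. arXiv:2105.14306 (2021)
10. Borwein, J.M.: Direct theorems in semi-infinite convex programming. Math. Program. **21**, 301–318 (1981)
11. Cheney, E.W.: Introduction to Approximation Theory. McGraw-Hill, New York (1966)
12. Goberna, M.A., López, M.A.: Linear Semi-Infinite Optimization. Wiley, Chichester (1998)
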